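\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\stopa}{\mathsf{stop}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\softmax}{\operatorname{softmax}}

\title{Decision-Margin Transfer via Probability Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A student that imitates a better-informed teacher learns an average of the
teacher's action probabilities, and averaging can change which action comes
first. The decision-margin transfer theorem of \citet{zhang2026} gives
conditions under which the student still acts optimally. Its proof bounds
second derivatives of softmax along a path and applies Taylor's formula. We
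give a shorter proof from the exact ratio of two softmax probabilities. The
only analytic facts it uses are that $e^x\geq1+x$ and that the logistic
function has slope at most $1/4$. The argument proves the full theorem under
a weaker margin condition: the penalty for teacher fluctuations is halved,
and the coefficient of student error falls below two.
\end{abstract}

\section{Introduction}
\label{sec:introduction}
An acquisition policy has to choose a query before seeing its answer. During
training the answers are often on file, so a teacher can plan with all of
them in view. Subset Lattice Distillation \citep{zhang2026} computes such a
teacher's action costs, converts them to probabilities by softmax, and trains
a student that sees only the evidence acquired so far. The student's target
is then the mean of these probabilities over all records it cannot tell
apart.

The mean of a softmax need not rank actions as the mean costs do. The main
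theorem of \citet[Theorem~2]{zhang2026} shows that the student nevertheless
selects the best online action when that action's margin outweighs the
teacher's bias, the teacher's fluctuations, and the student's fitting error.
The difficult part of their proof compares the mean of the softmax with the
softmax of the mean through a second-order expansion.

The observation behind this paper is that \emph{two actions are easier to
compare by ratio than by difference}. The softmax normalizer cancels in a
ratio and leaves a single exponential. Replacing that exponential by its
tangent line gives a one-sided inequality, and one side is all the theorem
needs.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{A ratio inequality for averaged targets.} Averaged softmax
probabilities obey the ratio predicted by the mean costs, up to an additive
fluctuation term (Proposition~\ref{prop:ratio}).
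\item \textbf{A short proof of decision-margin transfer.} One application of
this inequality, at the action the student selects, yields the theorem with
better constants (Theorem~\ref{thm:margin}). The proof uses no result of
\citet{zhang2026}.
\end{itemize}

\section{Related Work}
Imitation of a privileged teacher produces a conditional average of the
teacher's policy, which can be suboptimal under partial observation
\citep{warrington2021}. \citet{zhang2026} give a margin condition that
excludes this failure, and theirs is the only earlier proof of it that we
know. The setting, the error quantities, and the theorem are due to them. We
also keep the elementary parts of their argument: converting an online gap
into a gap in mean teacher cost, cancelling a centered linear term, bounding
a largest probability below by $1/n$, and finishing by backward induction.
What we replace is their averaging lemma and its second-order proof.

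The tools in the replacement are familiar. The ratio identity is the
independence of irrelevant alternatives in logit choice
\citep{luce1959,mcfadden1974}, and the tangent-line step is the usual proof
of Jensen's inequality. We also need a first-order bound on how far one
softmax coordinate can move. \citet[Theorem~5.1]{cohen2023} prove a sharp
total-variation version, \citet[Lemma~4]{wang2026} treat softmax sensitivity
by comparing odds, and \citet[Appendix~A.5]{zhang2026} use an $\ell_1$
version to analyze pruning. We include the two-sentence odds argument for a
single coordinate. Our contribution is to combine these facts so that the
expansion is no longer needed.

\section{Problem Formulation}
\label{sec:problem}
We work in the \emph{static evidence setting} of \citet{zhang2026}. A random
record $W$ holds mandatory evidence, an outcome, and optional evidence groups
indexed by a finite set $\M$. For $S\subseteq\M$, the history $H_S$ consists
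of the initial information, the mask $S$, and the values of the groups in
$S$. Acquisition starts at $S=\varnothing$. At $H_S$, a policy may query
$m\in\M\setminus S$ at price $c_m\geq0$ and move to $H_{S\cup\{m\}}$, leaving
$W$ unchanged. It may instead choose $\stopa$ and incur the integrable loss
$L_g(W,S)$ of a fixed predictor and terminal rule $g$. Any observed
restriction on the feasible queries applies alike to the teacher, the
student, and all competing policies. For fixed $\lambda\geq0$, the objective
is
\begin{equation}
 J_{\lambda,g}(\pi)=\E\Big[L_g(W,S_{\rm end})
   +\lambda\sum_{m\in S_{\rm end}}c_m\Big],
 \label{eq:objective}
\end{equation}
where $S_{\rm end}$ is the mask at which $\pi$ stops. An
\emph{observed-history policy} uses only what has been revealed and,
possibly, an independent random seed. The online action costs are defined
downward from $S=\M$ by
\begin{equation}
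\begin{split}
 Q_g^*(H_S,\stopa)&=\E[L_g(W,S)\mid H_S],\\
 Q_g^*(H_S,m)&=\lambda c_m+\E[V_g^*(H_{S\cup\{m\}})\mid H_S],
 \qquad V_g^*(H)=\min_a Q_g^*(H,a).
\end{split}
\label{eq:bellman}
\end{equation}
An action attaining this minimum is \emph{online-optimal} at $H$.

\section{The Lattice Teacher and Its Student}
\label{sec:method}
We recall the objects of \citet{zhang2026} that enter the theorem. Given
terminal scores $\rho_W(S)$, the teacher plans on the complete record:
\[
 \widetilde Q_W(\stopa,S)=\rho_W(S),\qquad
 \widetilde Q_W(m,S)=\lambda c_m+\min_a\widetilde Q_W(a,S\cup\{m\}).
\]
Draw $S$ uniformly and independently of $W$, and abbreviate the vector
$\widetilde Q_W(\cdot,S)$ to $\widetilde Q$. The student's input $U$ is a
function of $H_S$ that determines the mask and the feasible actions. At
temperature $T_Q>0$, the mean teacher costs and the averaged target are
\begin{equation}
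 \bar q(U)=\E[\widetilde Q\mid U],\qquad
 \bar p(\cdot\mid U)=\E[\softmax(-\widetilde Q/T_Q)\mid U],
 \label{eq:targets}
\end{equation}
where $\softmax(x)_i=e^{x_i}/\sum_k e^{x_k}$. All expectations given $U$
refer to one fixed regular conditional law of $\widetilde Q$. The student is
any distribution $\pi_\eta(\cdot\mid U)$ on the feasible actions. Its decoded
policy $\widehat\pi$ plays an action of largest probability.

\section{From Probability Ratios to Online Decisions}
\label{sec:theory}
Let $\osc(x)=\max_i x_i-\min_i x_i$, so that $|x_i-x_j|\leq\osc(x)$ for all
$i,j$.

\subsection{What averaging preserves}
For deterministic costs $q$, the vector $p=\softmax(-q)$ satisfies
$p_i=e^{-(q_i-q_j)}p_j$. For random costs, the same relation holds up to an
additive error.

\begin{proposition}[Averaged ratio inequality]
\label{prop:ratio}
Let $Q$ be an integrable random vector in $\mathbb R^n$, $n\geq2$, with mean
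$q$. Put $P=\softmax(-Q)$ and $R=\osc(Q-q)$. For all $i,j$,
\begin{equation}
 \E P_i\leq e^{-(q_i-q_j)}\,\E P_j+\tfrac14\E R^2.
 \label{eq:ratio}
\end{equation}
\end{proposition}

\subsection{Decision stability from the ratio inequality}
Consider a history $H$ with student input $U$ and $n>1$ feasible actions. Let
$\Delta(H)$ be the second-smallest entry of $Q_g^*(H,\cdot)$ minus the
smallest. Following \citet{zhang2026}, measure teacher bias, teacher
fluctuation, and student error by
\begin{equation}
\begin{gathered}
 b(H)=\osc\big(\bar q(U)-Q_g^*(H,\cdot)\big),\qquad
 v^2(U)=\E\big[\osc(\widetilde Q-\bar q(U))^2\mid U\big],\\
 \varepsilon(U)=\|\pi_\eta(\cdot\mid U)-\bar p(\cdot\mid U)\|_\infty .
\end{gathered}
\label{eq:quantities}
\end{equation}
Our $\varepsilon(U)$ is their $e(U)$. Set
$\kappa(H)=e^{-(\Delta(H)-b(H))/T_Q}$.

\begin{theorem}[Decision-margin transfer]
\label{thm:margin}
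In the setting above, let the action costs be integrable and $v^2$ finite.
Suppose that $\Delta(H)>b(H)$ and
\begin{equation}
 \frac{1-\kappa(H)}{n}-\frac{v^2(U)}{4T_Q^2}
 >\big(1+\kappa(H)\big)\,\varepsilon(U).
 \label{eq:margin}
\end{equation}
Then the online-optimal action at $H$ is unique and is the only maximizer of
$\pi_\eta(\cdot\mid U)$. If both inequalities hold at all feasible histories
with more than one action, then $\widehat\pi$ minimizes $J_{\lambda,g}$ over
observed-history policies.
\end{theorem}

Theorem~2 of \citet{zhang2026} has the same assumptions and conclusions,
except that Equation~\eqref{eq:margin} is replaced by
\begin{equation}
 \frac{1-\kappa(H)}{n}-\frac{v^2(U)}{2T_Q^2}>2\varepsilon(U).
 \label{eq:original}
\end{equation}
Since $\kappa(H)<1$, Equation~\eqref{eq:original} implies
Equation~\eqref{eq:margin}. Theorem~\ref{thm:margin} therefore contains their
theorem. The complete proof is in Appendices~\ref{app:ratio}
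and~\ref{app:margin}.

\paragraph{Comparison with the earlier proof.}
\citet[Appendix~A.3]{zhang2026} interpolate between mean and realized costs
and differentiate softmax twice along this path. They bound the resulting
squared-deviation and variance terms and integrate the Taylor remainder. They
then establish a probability margin at the mean costs and carry it first to
the averaged target and then to the student. The proof here has no
interpolation, second derivative, or remainder, and it needs no probability
margin at the mean costs. It does not reprove their two-sided estimate for
pairwise differences, which the theorem does not require.

\section{Conclusion}
Decision-margin transfer follows from the softmax ratio identity, a tangent
line, and the slope of the logistic function. The shorter argument also
tolerates twice the teacher fluctuation $v^2$ and a larger student error. The
coefficient of student error is best possible
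(Appendix~\ref{app:consequences}); we do not claim this for the fluctuation
coefficient $1/4$.

\appendix
\section{Probability Ratios: Proofs and Consequences}

\subsection{Proof of the averaged ratio inequality}
\label{app:ratio}
\begin{proof}[Proof of Proposition~\ref{prop:ratio}]
Let $p=\softmax(-q)$, and write $P_i=1/(1+e^{\Lambda})$ with
$\Lambda=\log\sum_{k\ne i}e^{Q_i-Q_k}$. Replacing $Q$ by $q$ moves each
exponent in the sum by at most $R$, and hence moves $\Lambda$ by at most $R$.
The function $t\mapsto1/(1+e^t)$ has absolute slope
$e^t/(1+e^t)^2\leq1/4$, so $|P_i-p_i|\leq R/4$.

Put $X=(Q_i-Q_j)-(q_i-q_j)$, so that $\E X=0$ and $|X|\leq R$. From
$P_j=P_i\,e^{Q_i-Q_j}$ and $e^X\geq1+X$,
\begin{equation}
 P_i-e^{-(q_i-q_j)}P_j
 \;=\;P_i(1-e^X)
 \;\leq\;-P_iX
 \;\leq\;-p_iX+\tfrac14R^2.
 \label{eq:pointwise}
\end{equation}
Take expectations. Since $p_i$ is a constant, $\E[p_iX]=0$.
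\end{proof}

\subsection{Proof of decision-margin transfer}
\label{app:margin}
\begin{proof}[Proof of Theorem~\ref{thm:margin}]
\emph{One history.} Fix $H$, drop the arguments $H$ and $U$, and write
$\pi_a=\pi_\eta(a\mid U)$. The online-optimal action $a^*$ is unique because
$\Delta>b\geq0$. Suppose that some $a\ne a^*$ maximizes $\pi$. Then
$\pi_a\geq1/n$ and $\pi_a\geq\pi_{a^*}$. The definitions of $\Delta$ and $b$
give $\bar q_a-\bar q_{a^*}\geq\Delta-b$. Apply
Proposition~\ref{prop:ratio} to the conditional law of $\widetilde Q/T_Q$
given $U$, with $(i,j)=(a,a^*)$, to obtain the middle inequality in
\begin{equation}
 \pi_a-\varepsilon
 \;\leq\;\bar p_a
 \;\leq\;\kappa\,\bar p_{a^*}+\frac{v^2}{4T_Q^2}
 \;\leq\;\kappa(\pi_a+\varepsilon)+\frac{v^2}{4T_Q^2}.
 \label{eq:chain}
\end{equation}
Hence $(1-\kappa)/n\leq(1-\kappa)\pi_a\leq(1+\kappa)\varepsilon+v^2/(4T_Q^2)$,
contradicting Equation~\eqref{eq:margin}.

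\emph{The whole policy.} This is the standard backward induction. Take any
observed-history policy and fix its independent seed. Whether it reaches $S$,
and the action $a$ it takes there, are then determined by $H_S$. We claim
that on reaching $S$ its expected remaining cost given $H_S$ is at least
$V_g^*(H_S)$, with equality for $\widehat\pi$. Assuming the claim for all
larger masks,
\[
 \E[\text{remaining cost}\mid H_S]\;\geq\;Q_g^*(H_S,a)\;\geq\;V_g^*(H_S).
\]
The first step is an identity for $a=\stopa$, which covers $S=\M$. For a
query it follows from the tower property and the induction hypothesis. For
$\widehat\pi$ both steps are equalities, the first by induction and the
second because its action is online-optimal, either by the first part or as
the only feasible action. Taking expectations at $S=\varnothing$ and over the
seed shows that every policy costs at least
$\E V_g^*(H_\varnothing)=J_{\lambda,g}(\widehat\pi)$.
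\end{proof}

\subsection{Consequences and a boundary example}
\label{app:consequences}
The following remarks are not needed for the theorem.

\paragraph{The margin of the averaged target.}
Let $M=(1-\kappa)/n-v^2/(4T_Q^2)$ be positive. Theorem~\ref{thm:margin},
applied to the student $\bar p$, shows that $a^*$ maximizes $\bar p$, so
$\bar p_{a^*}\geq1/n$. The middle inequality of Equation~\eqref{eq:chain}
holds for every $a\ne a^*$ and therefore gives
$\bar p_{a^*}-\bar p_a\geq M$. This recovers, with a better constant, the
intermediate margin that \citet[Appendix~A.5]{zhang2026} use in their pruning
guarantee.

\paragraph{Teachers without second moments.}
Since also $|P_i-p_i|\leq1$, the term $R^2/4$ in
Equation~\eqref{eq:pointwise} may be replaced by $\min\{R,R^2/4\}$. The same
proof then gives Theorem~\ref{thm:margin} with
$\E[\min\{R,R^2/4\}\mid U]$ in place of $v^2/(4T_Q^2)$, where
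$R=\osc(\widetilde Q-\bar q)/T_Q$. This quantity is finite for integrable
costs, even when $v^2$ is not.

\paragraph{The coefficient of student error is exact.}
Take one optional group, zero losses and scores, and $\lambda c_1>0$. At the
empty mask, $n=2$, $\Delta=\lambda c_1$, $b=v=0$, and
$\bar p=(1,\kappa)/(1+\kappa)$, with $\stopa$ listed first. The uniform
student has $\varepsilon=(1-\kappa)/(2(1+\kappa))$, which makes the two sides
of Equation~\eqref{eq:margin} equal. It assigns the useless query the same
probability as stopping. Thus the inequality must be strict, and $1+\kappa$
cannot be replaced by a smaller coefficient.

\end{document}
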